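# A Topological Characterisation of Preference Revision in Defeasible Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party to a legal dispute who can change neither the facts nor the rules may still change the conclusions by arguing for different priorities among the rules. We determine what such changes can achieve in propositional Defeasible Logic with defeasible rules only.

Fix a set of evidence atoms, which occur in no rule head, and a set of verdict atoms, and allow auxiliary atoms. The *revision range* of a set of rules lists, for each consistent set of evidence literals, the verdicts produced by the various superiority relations. We prove that revision ranges are exactly the sign patterns of one-parameter families of continuous real functions. The rules may be cyclic. The key step is that the sets of proved literals obtainable from a theory form a contractible poset.

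We give two applications. First, a colourless task can be solved by rules that are correct under every superiority relation if and only if it is wait-free solvable in the sense of distributed computing. For acyclic rules, nested conflicts correspond exactly to rounds, and unresolved conflicts to crashes. Second, five postulates are sound and complete for one-step revision by Boolean conditions on verdicts, when the number of changed preferences is minimised.

## 1 Introduction

Systems of norms contain conflicts, and sceptical non-monotonic formalisms settle them by a superiority relation among rules. The same facts and rules can therefore lead to different conclusions, depending on which rules are taken to prevail.

Governatori, Olivieri, Scannapieco and Cristani [9] proposed to study this dependence as a form of belief revision in Defeasible Logic. They showed that deciding whether the status of a literal can be changed is NP-complete, analysed the cases in which a change succeeds, and found that several AGM postulates [1] fail. They left open the revision of sets of literals, and asked whether some other set of postulates suits this kind of revision.

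Both questions depend on a more basic one: *which collections of results can be obtained by varying only the preferences?* The answer tells a litigant which combinations of claims can be won. It also tells a legislator which guarantees can be written into the rules when the priorities are left to others.

In this paper we answer that question for the language used in [9], namely propositional theories whose rules are all defeasible. We assume that the facts of a case concern atoms that no rule concludes. We observe the literals proved over a designated set of verdict atoms, and the rules may use auxiliary atoms. Read a real vector as a set of literals, with $p$ for a positive coordinate, $\neg p$ for a negative one, and neither for zero. Our main result (Theorem 6) is as follows.

> An assignment $F\mapsto S(F)$ gives the verdicts obtainable by preference revision from some finite set of rules if and only if there is a continuous function $f$ such that $S(F)$ is the set of sign patterns of $f(x,t)$, where $x$ ranges over the points of a cube with sign pattern $F$ and $t$ ranges over $[0,1]$.

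Thus continuity is the only constraint on preference revision, although the logic itself contains no numbers. We derive from this a sufficient condition for winning several claims together (Corollary 12), an exact correspondence with fault-tolerant distributed computing (Theorem 14), and a complete set of postulates for one-step revision with the fewest changed preferences (Theorem 16).

Section 2 gives a legal example, and Section 3 recalls Defeasible Logic. Section 4 proves the characterisation. Section 5 treats rules that must be correct under all preferences, and Section 6 treats postulates. Sections 7 and 8 discuss related work and open problems.

## 2 Drafting Norms for Unknown Preferences

Principles such as *lex superior* and *lex specialis* can point in opposite directions, or in none. A cautious legislator may therefore want rules that behave acceptably however they are ranked.

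*Example 1.* Let $a$ be evidence that the claimant was at fault in an accident, and $b$ evidence that the defendant was. Let $p_q$ mean that the defendant bears a share $q$ of the loss. The legislator wants $p_0$ on the facts $\{a\}$, $p_1$ on the facts $\{b\}$, and some verdict on the facts $\{a,b\}$. A first draft is

$$a\Rightarrow c,\qquad b\Rightarrow\neg c,\qquad c\Rightarrow p_0,\qquad \neg c\Rightarrow p_1 .$$

If both parties were at fault and neither of the first two rules prevails, there is no verdict. Adding $a,b\Rightarrow p_{1/2}$ closes the gap. The possible verdicts on $\{a,b\}$ are then $\{p_0,p_{1/2}\}$, $\{p_{1/2}\}$ and $\{p_{1/2},p_1\}$. Some share is always derived, but two adjacent shares may be derived together.

One might hope that a better draft would always give exactly one share. Theorem 14 shows that none does. It also shows that the two shares can be brought arbitrarily close. To derive always one share or two adjacent shares among $0,1/n,\dots,1$, acyclic rules need exactly $\lceil\log_2 n\rceil$ nested conflicts.

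## 3 Defeasible Logic

We use the logic of [2] without strict rules and defeaters. The complement of a literal $\ell$ is ${\sim}\ell$. A *rule* $r$ has a finite set $A(r)$ of literals as antecedent and a literal as head, and is written $A(r)\Rightarrow\ell$. Rules are labelled, so several copies of a rule may be present. We write $R[\ell]$ for the rules of $R$ with head $\ell$. A *theory* $(F,R,>)$ consists of a finite consistent set $F$ of literals (the facts), a finite set $R$ of rules, and an acyclic *superiority relation* $>$ on $R$.

A fact is proved, and its complement refuted, whatever the rules say. Hence facts can be absorbed into the rules. Let $R_F$ be obtained from $R$ by deleting the rules for $\ell$ and ${\sim}\ell$ and adding ${}\Rightarrow\ell$, for each $\ell\in F$. It then suffices to describe proofs in theories $(R,>)$ without facts.

A *proof* is a finite sequence of tagged literals $+\partial\ell$ ($\ell$ is *proved*) and $-\partial\ell$ ($\ell$ is *refuted*). At a given line, a rule is *applicable* if all its antecedents have been proved, and *discarded* if one of them has been refuted. The proof conditions are as follows.

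- $+\partial\ell$ may be appended if some rule in $R[\ell]$ is applicable, and every $s\in R[{\sim}\ell]$ is discarded or satisfies $r>s$ for some applicable $r\in R[\ell]$.
- $-\partial\ell$ may be appended if every rule in $R[\ell]$ is discarded, or there is an applicable $s\in R[{\sim}\ell]$ such that every $r\in R[\ell]$ with $r>s$ is discarded.

The following properties are standard [2, 15].

**Proposition 1.** *In any theory $(R,>)$:*

*(a) no literal is both proved and refuted;*

*(b) if $\ell$ is proved, then ${\sim}\ell$ is refuted;*

*(c) the conclusions do not change if a proved literal is erased from all antecedents, or if the rules with a given refuted literal in the antecedent are deleted.*

*Proof.* (a) Until some literal has received both tags, no rule is both applicable and discarded. The two proof conditions then exclude each other.

(b) Choose an applicable $r\in R[\ell]$ that is maximal among such rules in the transitive closure of $>$. If $s\in R[{\sim}\ell]$ and $s>r$, then no applicable rule for $\ell$ is superior to $s$, so $s$ is discarded. Thus $r$ refutes ${\sim}\ell$.

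(c) By (a), every proof in the old theory is a proof in the new one. A proof in the new theory becomes a proof in the old one when preceded by a proof of the status of the literal concerned. ∎

**Definition 2.** An *outcome* of $R$ is the set of literals proved in $(R,>)$ for some superiority relation $>$. The outcomes form a poset $\mathrm{Out}(R)$ under inclusion, and $\mathrm{Out}(R)_{\supseteq W}$ consists of those containing $W$. A set $W$ of literals is *supported* in $R$ if it is consistent and can be listed so that each member is the head of a rule whose antecedents all occur earlier in the list.

Every outcome is supported. A consistent union of supported sets is supported, so every consistent set has a largest supported subset.

**Lemma 3.** *If $W\neq\emptyset$ is supported in $R$, then $\mathrm{Out}(R)_{\supseteq W}$ is isomorphic to $\mathrm{Out}(R')$ for some $R'$ with fewer rules than $R$.*

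*Proof.* Let $\ell$ be the first member of $W$, so that $R$ contains a rule ${}\Rightarrow\ell$. Form $R/\ell$ by deleting the rules for $\ell$ and ${\sim}\ell$, deleting the rules with ${\sim}\ell$ in the antecedent, and erasing $\ell$ from the remaining antecedents.

If $(R,>)$ proves $\ell$, then by Proposition 1 its other proved literals are those of $R/\ell$ under the restriction of $>$. Conversely, any superiority relation on $R/\ell$ extends to one on $R$ that proves $\ell$: make ${}\Rightarrow\ell$ superior to all rules for ${\sim}\ell$. Hence $Q\mapsto Q\cup\{\ell\}$ is an isomorphism from $\mathrm{Out}(R/\ell)$ to $\mathrm{Out}(R)_{\supseteq\{\ell\}}$. Since $W\setminus\{\ell\}$ is supported in $R/\ell$, we can iterate. ∎

The *dependency graph* of $R$ has an edge from the atom of each antecedent of a rule to the atom of its head. We call $R$ *acyclic* if this graph is. A set $P$ *backs* $\ell$ if $A(r)\subseteq P$ for some $r\in R[\ell]$. An atom is *contested* in $P$ if $P$ backs both its literals, and *unresolved* if it is contested and neither literal is in $P$.

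**Lemma 4.** *Let $R$ be acyclic. Under every superiority relation, each literal is proved or refuted. A consistent set $P$ is an outcome if and only if*

*(i) $P$ backs each of its members, and*

*(ii) $\ell\in P$ whenever $P$ backs $\ell$ but not ${\sim}\ell$.*

*Proof.* Use induction along the dependency graph. Once all rules for an atom are applicable or discarded, each proof condition is the negation of the other. An unbacked literal is then refuted, and a backed literal with unbacked complement is proved. For a contested atom, we prove either literal by putting its rules above the opposing rules, and we refute both by leaving the rules unordered. The choices for different atoms involve disjoint sets of rules. ∎

## 4 The range of preference revision

For a finite set $V$ of atoms, let $\mathcal C(V)$ be the set of consistent sets of literals over $V$. For $y\in\mathbb R^V$ put $y_{\neg v}=-y_v$ and

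$$\operatorname{sg}y=\{\ell : y_\ell>0\}\in\mathcal C(V).$$

Distances are taken in the maximum norm. Fix disjoint finite sets $I$ of *evidence atoms* and $O$ of *verdict atoms*. Write $P|_O$ for the literals of $P$ over $O$.

**Definition 5.** A *rule base* is a finite set $R$ of rules none of whose heads is a literal over $I$. It may contain atoms outside $I\cup O$. A *case* is a member of $\mathcal C(I)$. The *revision range* of $R$ assigns to each case $F$ the set

$$S_R(F)=\{P|_O : P\in\mathrm{Out}(R_F)\}.$$

Put $Z=[-1,1]^I\times[0,1]$.

**Theorem 6.** *Let $S$ assign a subset of $\mathcal C(O)$ to each case. The following are equivalent.*

1. *$S$ is the revision range of a rule base.*
2. *$S$ is the revision range of an acyclic rule base.*
3. *There is a continuous $f:Z\to\mathbb R^O$ such that, for every case $F$,*

$$S(F)=\{\operatorname{sg}f(x,t) : (x,t)\in Z,\ \operatorname{sg}x=F\}.$$

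One may think of $x$ as the weight of the evidence and of $t$ as the discretion of the court. The restriction on heads is needed. With an evidence atom $a$, the rules ${}\Rightarrow\neg a$ and $\neg a\Rightarrow p$ would always prove $p$ in the case $\emptyset$ and never in the case $\{a\}$, which no continuous $f$ allows.

Clearly (2) implies (1). We prove that (1) implies (3) in Subsections 4.1 and 4.2, and that (3) implies (2) in Subsection 4.3.

### 4.1 Contractibility

The *order complex* $|E|$ of a finite poset $E$ has the non-empty chains of $E$ as simplices. Its points are the probability distributions on $E$ whose support is a chain. We call $E$ *contractible* if $|E|$ is; in particular $E$ is then non-empty. We use four standard facts [4, Section 10].

- **(T1)** A poset with a least element is contractible.
- **(T2)** If $E'\subseteq E$ and $\{P\in E':P\ge Q\}$ is contractible for every $Q\in E$, then $|E'|$ and $|E|$ are homotopy equivalent (Quillen's fibre lemma [17]).
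- **(T3)** The union of two contractible subcomplexes with contractible intersection is contractible.
- **(T4)** Assign to each simplex $\sigma$ of a finite complex a contractible subcomplex $C(\sigma)$ of another complex, with $C(\tau)\subseteq C(\sigma)$ whenever $\tau\subseteq\sigma$. Then any choice of a point of $C(\{v\})$ for each vertex $v$ extends to a continuous map sending each $\sigma$ into $C(\sigma)$ (the carrier lemma).

**Theorem 7.** *For every finite set $R$ of rules and every $W$ supported in $R$, the poset $\mathrm{Out}(R)_{\supseteq W}$ is contractible.*

*Proof.* We use induction on the number of rules. For $W\neq\emptyset$ the claim follows from Lemma 3 and the induction hypothesis. It remains to treat $E=\mathrm{Out}(R)$.

**Case 1: some literal occurs in an antecedent but is the head of no rule.** That literal is always refuted. By Proposition 1(c), deleting the rules that use it leaves $E$ unchanged, and the induction hypothesis applies.

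**Case 2: there is a rule ${}\Rightarrow\ell$ and no rule for ${\sim}\ell$.** Then $\ell$ is always proved, so $E=E_{\supseteq\{\ell\}}$, which has been dealt with.

**Case 3: for some atom $v$, both $R[v]$ and $R[\neg v]$ are non-empty, and all their rules have empty antecedents.** Split $E$ into $E_+$, $E_-$ and $E_0$, according to whether an outcome contains $v$, $\neg v$ or neither. We already know that $E_+$ and $E_-$ are contractible.

Let $R_0$ consist of the rules that do not mention the atom $v$. Under every superiority relation, each of $v$ and $\neg v$ is proved or refuted. Thus in an outcome from $E_0$ both are refuted, and Proposition 1(c) gives $E_0\subseteq\mathrm{Out}(R_0)$. Conversely, a superiority relation on $R_0$, used on $R$, refutes both literals. Hence $E_0=\mathrm{Out}(R_0)$, which is contractible by induction.

For $Q\in E_0\cup E_+$, the set $Q\cup\{v\}$ is supported and non-empty. Therefore

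$$\{P\in E_+:P\supseteq Q\}=E_{\supseteq Q\cup\{v\}}$$

is contractible. By (T2), $E_0\cup E_+$ is contractible, and so is $E_0\cup E_-$ by symmetry. No member of $E_+$ is comparable with a member of $E_-$. So $|E|$ is the union of $|E_0\cup E_+|$ and $|E_0\cup E_-|$, which intersect in $|E_0|$, and (T3) applies.

**Case 4: none of the above holds.** We show that $\emptyset$ is an outcome, so that (T1) applies.

Consider an atom that has a rule with empty antecedent. As Case 2 fails, both its literals have rules. As Case 3 fails, one of these rules, say $s^*\in R[{\sim}\ell]$, has a non-empty antecedent. Put

$$s^*>r\quad\text{and}\quad r>s\qquad\text{for all } r\in R[\ell]\text{ and } s\in R[{\sim}\ell]\setminus\{s^*\},$$

including $s^*>r$ when there is no such $s$. Do this for each such atom, and add no other pairs. The resulting relation is acyclic.

We claim that every line of every proof refutes a literal that has no rule. Suppose this holds up to some line. As Case 1 fails, no rule is discarded there, and the applicable rules are exactly those with empty antecedent. For an atom without such a rule, no literal can be proved, and no literal that has a rule can be refuted.

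For an atom as above, $\ell$ cannot be proved, because no rule is superior to $s^*$. Nor can ${\sim}\ell$ be proved, because the only rule superior to the rules for $\ell$ is $s^*$, which is not applicable. Neither literal can be refuted, because every applicable rule for the atom is inferior to an opposing rule that is not discarded. This proves the claim. ∎

*Example 2.* The rules ${}\Rightarrow a$, ${}\Rightarrow b$, ${}\Rightarrow c$, ${}\Rightarrow\neg c$, $c\Rightarrow\neg a$ and $\neg c\Rightarrow\neg b$ are, up to renaming, the core of an example of a non-contractable literal in [9]. They have no least outcome. Their seven outcomes form a path:

$$\{c,\neg a,b\}\supset\{c,b\}\subset\{c,a,b\}\supset\{a,b\}\subset\{\neg c,a,b\}\supset\{\neg c,a\}\subset\{\neg c,a,\neg b\}.$$

### 4.2 First direction: from rules to functions

Let $R$ be a rule base, and let $V$ consist of $I$, $O$ and the atoms of $R$. Put $E_F=\mathrm{Out}(R_F)$, and let $\mathcal W_F$ be the poset of sets supported in $R_F$. Since no head of $R$ is an evidence literal, $F\subseteq F'$ implies $\mathcal W_F\subseteq\mathcal W_{F'}$. For $P\in\mathcal C(V)$, let $\chi_P\in\{-1,0,1\}^V$ be the vector with $\operatorname{sg}\chi_P=P$.

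A map $e$ from a metric space to $\mathcal C(V)$ is *lower semicontinuous* if each point $z$ has a neighbourhood on which all values of $e$ contain $e(z)$. Every such map has the form $\operatorname{sg}\circ\,y$ with $y$ continuous. Indeed, let $d_\ell(z)$ be the distance from $z$ to the closed set $\{z':\ell\notin e(z')\}$, or $1$ if that set is empty, and take $y_v=d_v-d_{\neg v}$.

The next lemma turns an arbitrary vector into an outcome, while keeping every supported set whose coordinates are large enough.

**Lemma 8.** *For each case $F$ there is a lower semicontinuous map $\rho_F:\mathbb R^V\times(0,1)\to E_F$ such that*

*(a) $\rho_F(y,\theta)\supseteq W$ whenever $W\in\mathcal W_F$ and $y_\ell>\theta$ for all $\ell\in W$;*

*(b) $\rho_F(\chi_P,\theta)=P$ for all $P\in E_F$.*

*Proof.* To a chain in $\mathcal W_F$ with least element $W_0$, assign the complex $|(E_F)_{\supseteq W_0}|$. This complex is contractible by Theorem 7, and it grows with the chain. By (T4) there is a continuous $\psi:|\mathcal W_F|\to|E_F|$ that respects this assignment and fixes every vertex $P\in E_F$.

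Choose $\xi$ uniformly in $[0,1]$, and let $\nu(y,\theta)$ be the distribution of the largest supported subset of the consistent set $\{\ell:y_\ell>\xi\theta\}$. These subsets form a chain, so $\nu(y,\theta)\in|\mathcal W_F|$. The map $\nu$ is continuous, because a small change of $(y,\theta)$ affects only a set of values of $\xi$ of small measure.

Let $\rho_F(y,\theta)$ be the largest outcome with positive weight in $\psi(\nu(y,\theta))$. A positive weight stays positive nearby, so $\rho_F$ is lower semicontinuous. Under the hypothesis of (a), every set in the support of $\nu(y,\theta)$ contains $W$, and hence so does every outcome in the support of its image. For (b), note that $\nu(\chi_P,\theta)$ is the vertex $P$. ∎

*Proof that (1) implies (3).* Let $Z_F=\{(x,t)\in Z:\operatorname{sg}x=F\}$. Let $Z_k$ be the union of the $Z_F$ with $|F|\le k$; it is closed. By induction on $k$ we construct a lower semicontinuous $e:Z_k\to\mathcal C(V)$ with $e(Z_F)=E_F$ whenever $|F|\le k$. We start from $Z_{-1}=\emptyset$.

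Suppose $e$ is given on $Z_{k-1}$, and write $e=\operatorname{sg}\circ\,y$ there, with $y$ continuous. For each $F$ of size $k$ and each $P\in E_F$, choose a point of $Z_F$ and give $y$ the value $\chi_P$ at that point. The coordinate $t$ allows us to choose these points distinct. By Tietze's theorem, $y$ extends continuously to $Z$. For $z=(x,t)\in Z_F$ with $|F|=k$, put

$$\theta(z)=\tfrac12\prod_{\ell\in F}x_\ell,\qquad e(z)=\rho_F(y(z),\theta(z)).$$

Lemma 8(b) gives $e(Z_F)=E_F$. Each of these sets $Z_F$ is open in $Z_k$, so $e$ is lower semicontinuous at its points.

It remains to consider $z_0\in Z_{F_0}$ with $|F_0|<k$, approached by points $z\in Z_F$ with $|F|=k$. Then $F\supsetneq F_0$, so $\theta(z)\to0$. For each $\ell\in e(z_0)$ we have $y_\ell(z)\to y_\ell(z_0)>0$. Since $e(z_0)\in\mathcal W_{F_0}\subseteq\mathcal W_F$, Lemma 8(a) gives $e(z)\supseteq e(z_0)$ for $z$ close to $z_0$. This completes the induction.

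Finally, write $e=\operatorname{sg}\circ\,y$ on all of $Z$, and let $f$ consist of the coordinates of $y$ in $O$. ∎

### 4.3 Second direction: from functions to rules

The barycentric subdivision $\operatorname{Bary}\mathcal T$ of a simplicial complex $\mathcal T$ has the simplices of $\mathcal T$ as vertices and their chains as simplices. Simplices are always non-empty. The *carrier* of a simplex of $\operatorname{Bary}^N\mathcal T$ is the smallest simplex of $\mathcal T$ that contains it geometrically. For $N=1$, the carrier of a chain is its largest member.

**Lemma 9.** *Let the vertices of a finite complex $\mathcal T$ be atoms of an acyclic set of rules. One can add rules for new atoms, among them the vertices of $\operatorname{Bary}^N\mathcal T$, so that the rules remain acyclic and the following holds.*

*If the proved vertices of $\mathcal T$ form a simplex $\pi$, then the possible sets of proved vertices of $\operatorname{Bary}^N\mathcal T$ are exactly the simplices with carrier $\pi$. If no vertex of $\mathcal T$ is proved, then no vertex of $\operatorname{Bary}^N\mathcal T$ is proved.*

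*Proof.* It suffices to treat $N=1$ and iterate. For each unordered pair of incomparable simplices $\sigma,\tau$, take a new atom and call its two literals $c_{\sigma\tau}$ and $c_{\tau\sigma}$. For each simplex $\sigma$ take a new atom $[\sigma]$. Add all rules

$$\sigma\Rightarrow c_{\sigma\tau},\qquad\qquad \sigma\cup\{c_{\sigma\tau}:\tau\text{ incomparable with }\sigma\}\Rightarrow[\sigma].$$

We apply Lemma 4. The atom $[\sigma]$ can be proved only if all vertices of $\sigma$ are, which gives the last assertion. For incomparable $\sigma$ and $\tau$, the atoms $[\sigma]$ and $[\tau]$ cannot both be proved. No simplex incomparable with $\pi$ is contained in $\pi$, so all $c_{\pi\tau}$ are proved, and so is $[\pi]$. Thus the proved vertices form a chain with largest member $\pi$.

Conversely, take such a chain. Resolve each contested atom in favour of the member of the chain involved in it, if there is one, and leave it unresolved otherwise. Then $[\sigma]$ is proved for every member $\sigma$ of the chain. For any other $\sigma\subset\pi$, take a vertex $v\in\pi\setminus\sigma$. The literal $c_{\sigma\{v\}}$ is not proved, so neither is $[\sigma]$. ∎

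A *dial* is this construction applied to a single edge $\{\mathit{lo},\mathit{hi}\}$, identified with $[0,1]$. Its *reading* is the set of proved grid points $j/2^N$. There are four possibilities.

- If neither end is proved, the reading is empty.
- If only $\mathit{lo}$ is proved, the reading is $\{0\}$.
- If only $\mathit{hi}$ is proved, the reading is $\{1\}$.
- If both are proved, the reading can be any interior grid point or any two consecutive grid points.

The *value* of a dial is the largest point of its reading, or $0$ if the reading is empty.

Dials represent numbers only approximately, whereas Theorem 6 requires exact sign patterns. The next lemma bridges this gap. Let $L$ be the set of literals over $O$, and order $\mathbb R^L$ coordinatewise.

**Lemma 10.** *Let $f:Z\to\mathbb R^O$ be continuous, $C\subseteq Z$ compact and $\gamma>0$. There is an order-preserving map $\mathrm{rd}:\mathbb R^L\to2^L$ such that, for all sufficiently small $\varepsilon>0$ and all $m\in\mathbb R^L$:*

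*(a) $\mathrm{rd}(m)$ contains every $\ell$ with $m_\ell>\gamma$ and no $\ell$ with $m_\ell\le\varepsilon$;*

*(b) if some $z\in C$ satisfies $|m_\ell-f_\ell(z)|\le\varepsilon$ for all $\ell\in L$, then $\mathrm{rd}(m)=\operatorname{sg}f(z')$ for some $z'\in C$.*

*Proof.* Let $n=|L|$ and $\theta_{n+1}=\gamma$. For $j=n,\dots,0$ choose $0<\theta_j\le\theta_{j+1}/2$ with the following property.

> If $Y\subseteq L$, $z\in C$ and $f_\ell(z)\le2\theta_j$ for all $\ell\in Y$, then some $z'\in C$ satisfies $\|f(z')-f(z)\|\le\theta_{j+1}/2$ and $f_\ell(z')\le0$ for all $\ell\in Y$.

Such a choice exists. Otherwise, for some $Y$, there would be a sequence of counterexamples $z$ with $\theta_j\to0$. A limit point of this sequence in $C$ would serve as $z'$ for all terms close to it.

Call $Y$ *small* for $m$ if $m_\ell\le\theta_{|Y|}$ for all $\ell\in Y$. Unions of small sets are small, so there is a largest one, $Y(m)$. Put $\mathrm{rd}(m)=L\setminus Y(m)$. This map preserves order. If $j=|Y(m)|$, maximality gives $m_\ell>\theta_{j+1}$ for all $\ell\notin Y(m)$. Hence (a) holds for $\varepsilon\le\theta_0$.

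Under the hypothesis of (b), we have $f_\ell(z)\le2\theta_j$ on $Y(m)$ and $f_\ell(z)>\theta_{j+1}/2$ outside $Y(m)$. The point $z'$ supplied above therefore has $\operatorname{sg}f(z')=L\setminus Y(m)$. ∎

*Proof that (3) implies (2).* The rules will use dials to select a point of $Z$, and then derive a rounded sign pattern of $f$ at that point. The main difficulty is to make the verdict grow with the set of proved literals, even when the case changes.

**Scales.** For each case $F$ and each $K\in S(F)$, fix a *witness* $(x,t)$ with $\operatorname{sg}x=F$ and $\operatorname{sg}f(x,t)=K$. Choose $\gamma_0=\delta_0\in(0,1]$ so that, at every witness, all positive numbers $x_\ell$ and $f_\ell(x,t)$ exceed $2\gamma_0$.

For $k=0,\dots,|I|$ proceed as follows. For each case $F$ of size $k$, apply Lemma 10 to $\gamma_k$ and the compact set

$$C_F=\{(x,t)\in Z:\operatorname{sg}x=F,\ x_\ell\ge\delta_k\text{ for all }\ell\in F\}.$$

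Call the resulting map $\mathrm{rd}_F$, and choose $0<\varepsilon_k\le\gamma_k$ small enough for all these maps. Put $\gamma_{k+1}=\varepsilon_k/2$. By uniform continuity, choose $0<\delta_{k+1}\le\delta_k$ so that

$$\|z-z'\|\le\delta_{k+1}\quad\text{implies}\quad\|f(z)-f(z')\|\le\varepsilon_k/2. \tag{4.1}$$

Finally choose $N\ge1$ with $\eta=2^{-N}\le\delta_{|I|+1}$.

**Dials.** We use the following dials, on disjoint sets of new atoms. The table says when their ends are proved in the case $F$.

| Value | One dial for | $\mathit{lo}$ is proved | $\mathit{hi}$ is proved |
|---|---|---|---|
| $t$ | the parameter | always | always |
| $u_\ell$ | each literal $\ell$ over $I$ | always | iff $\ell\in F$ |
| $\lambda_G$ | each non-empty case $G$ | iff $F\not\subseteq G$ | iff $G\subseteq F$ |

Unopposed rules enforce these conditions. For the last row they are $G\Rightarrow\mathit{hi}$, and $\ell\Rightarrow\mathit{lo}$ for each evidence literal $\ell\notin G$.

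A *state* $\sigma$ is the set of literals formed by a case $F$ and one possible reading of every dial in that case. All states occur, since the dials can be set independently. From the values of the dials in $\sigma$, define

$$w_\ell=\max\Bigl(u_\ell,\ \max_{G\ni\ell}\delta_{|G|}\lambda_G\Bigr),\qquad x_a=w_a-w_{\neg a},\qquad z(\sigma)=(x,t).$$

If $\ell\notin F$, then $w_\ell=0$. If $\ell\in F$, then $w_\ell\ge\delta_{|F|}$, because $\lambda_F=1$. Hence $z(\sigma)\in C_F$.

Suppose that $\tau\subseteq\sigma$ are states, and that the case $F$ of $\tau$ has size $k$. A dial with non-empty reading in $\tau$ has values in $\tau$ and $\sigma$ that differ by at most $\eta$. A dial with empty reading in $\tau$ is some $\lambda_G$ with $G\supsetneq F$, and its coefficient is at most $\delta_{k+1}$. For each atom $a$, one of $w_a,w_{\neg a}$ vanishes in both states. Therefore $\|z(\tau)-z(\sigma)\|\le\delta_{k+1}$, and (4.1) gives

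$$\|f(z(\tau))-f(z(\sigma))\|\le\varepsilon_k/2. \tag{4.2}$$

**Verdicts.** For a state $\sigma$ with case $F$ and for $\ell\in L$, put

$$m_\ell(\sigma)=\max\{f_\ell(z(\tau)):\tau\subseteq\sigma\text{ a state with case }F\},\qquad g(\sigma)=\mathrm{rd}_F(m(\sigma)).$$

We establish three properties of $g$.

First, $g(\sigma)\in S(F)$. Indeed, by (4.2) each $m_\ell(\sigma)$ is within $\varepsilon_{|F|}/2$ of $f_\ell(z(\sigma))$, so Lemma 10(b) applies.

Second, $\tau\subseteq\sigma$ implies $g(\tau)\subseteq g(\sigma)$. If both states have the same case, this holds because $m$ and $\mathrm{rd}_F$ preserve order. Otherwise their cases have sizes $k<k'$. Let $\ell\in g(\tau)$. By Lemma 10(a), some state $\tau'\subseteq\tau$ with the same case as $\tau$ has $f_\ell(z(\tau'))>\varepsilon_k$. By (4.2),

$$m_\ell(\sigma)\ge f_\ell(z(\sigma))>\varepsilon_k/2=\gamma_{k+1}\ge\gamma_{k'},$$

so $\ell\in g(\sigma)$.

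Third, every $K\in S(F)$ equals $g(\sigma)$ for some state $\sigma$ with case $F$. Let $k=|F|$, and let $z^*=(x^*,t^*)$ be the witness of $K$. Set the first dial to an edge containing $t^*$. For $\ell\in F$, set the dial $u_\ell$ to an edge containing $x^*_\ell$. Set the remaining dials arbitrarily. For $\ell\in F$ we have $u_\ell\ge x^*_\ell>\delta_0$, so $w_\ell=u_\ell$. Thus $\|z(\sigma)-z^*\|\le\eta$, and (4.1) and (4.2) give $|m_\ell(\sigma)-f_\ell(z^*)|\le\varepsilon_k$ for all $\ell\in L$. It follows that $m_\ell(\sigma)\le\varepsilon_k$ for $\ell\notin K$, and $m_\ell(\sigma)>2\gamma_0-\varepsilon_k\ge\gamma_k$ for $\ell\in K$. Lemma 10(a) gives $g(\sigma)=K$.

Now add a rule $\sigma\Rightarrow\ell$ for every state $\sigma$ and every $\ell\in g(\sigma)$. The rule base remains acyclic. In the state $\sigma$, the backed verdict literals are

$$\bigcup_{\tau\subseteq\sigma}g(\tau)=g(\sigma).$$

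This set is consistent, so by Lemma 4 it is exactly the set of proved verdict literals. By the first and third properties, the revision range is $S$. This completes the proof of Theorem 6. ∎

### 4.4 Revision of sets of literals

Call a family of sets *connected* if it is non-empty and any two members are joined by a sequence of members in which consecutive sets are comparable under inclusion.

**Corollary 11.** *A family $\mathcal K\subseteq\mathcal C(O)$ equals $\{P|_O:P\in\mathrm{Out}(R_F)\}$ for some facts $F$ and rules $R$ if and only if it is connected. In that case one can take $F=\emptyset$ and $R$ acyclic.*

*Proof.* By Theorem 7, $\mathrm{Out}(R_F)$ is connected, and restriction to $O$ preserves inclusion.

Conversely, list all members of $\mathcal K$, with repetitions, so that consecutive members are comparable. Assign them to consecutive subintervals of $[0,1]$, and give each common endpoint the smaller of the two sets. This map is lower semicontinuous, so it equals $\operatorname{sg}\circ f$ for a continuous $f$. Apply Theorem 6 with $I=\emptyset$. ∎

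Theorem 6 also lets us apply existence theorems of topology to revision. For example, if the rules always uphold some claim for which there is evidence, then all the claims can be won together.

**Corollary 12.** *Let $R$ be a rule base with $I=\{a_1,\dots,a_n\}$ and $O=\{p_1,\dots,p_n\}$. Suppose that, for every non-empty $F\subseteq I$ and every superiority relation, some $p_i$ with $a_i\in F$ is proved. Then, on the facts $I$, some superiority relation proves all of $p_1,\dots,p_n$.*

*Proof.* Take $f$ from Theorem 6. In the standard simplex in $\mathbb R^I$, let $U_i$ be the open set on which $x_{a_i}>0$ and $f_{p_i}(x,0)>0$. By hypothesis, the face spanned by $F$ is covered by the $U_i$ with $a_i\in F$. The Knaster–Kuratowski–Mazurkiewicz theorem, in its version for open sets, says that such sets have a common point. That point has sign pattern $I$, and it gives the required outcome. ∎

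## 5 Rules that are correct under all preferences

We return to the legislator of Section 2. Her requirements have the same form as the *colourless tasks* of distributed computing [11].

**Definition 13.** A *task* consists of finite simplicial complexes $\mathcal I$ and $\mathcal O$, with vertex sets $I$ and $O$, and a subcomplex $\Gamma(F)\subseteq\mathcal O$ for each simplex $F\in\mathcal I$, such that $F\subseteq F'$ implies $\Gamma(F)\subseteq\Gamma(F')$. A rule base $R$ *solves* the task if $P\cap O$ is a simplex of $\Gamma(F)$ for every $F\in\mathcal I$ and every $P\in\mathrm{Out}(R_F)$. An acyclic rule base *$k$-solves* the task if this holds for the outcomes with at most $k$ unresolved atoms.

Since simplices are non-empty, a solution always reaches some verdict. A map to $\mathcal O$ is *carried by* $\Gamma$ if it sends the part of its domain lying in $F$ into $\Gamma(F)$, for every $F\in\mathcal I$.

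An atom is *two-sided* if both its literals have rules. The *conflict depth* of an acyclic rule base is the largest number of two-sided atoms on a path of its dependency graph.

**Theorem 14.** *For every task and all $N,k\ge0$:*

*(a) some rule base solves the task if and only if there is a continuous map $|\mathcal I|\to|\mathcal O|$ carried by $\Gamma$;*

*(b) some acyclic rule base of conflict depth at most $N$ solves it if and only if there is a simplicial map $\operatorname{Bary}^N\mathcal I\to\mathcal O$ carried by $\Gamma$;*

*(c) some acyclic rule base $k$-solves it if and only if there is a continuous map from the $k$-skeleton of $\mathcal I$ to $|\mathcal O|$ carried by $\Gamma$.*

*Proof.* We realise $\mathcal I$ and $\mathcal O$ in $\mathbb R^I$ and $\mathbb R^O$ by barycentric coordinates.

**(b)** Given a simplicial map $h$, use Lemma 9 and add $v\Rightarrow h(v)$ for each vertex $v$ of $\operatorname{Bary}^N\mathcal I$. Each subdivision adds at most one to the conflict depth.

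Conversely, let $R$ be a solution of conflict depth at most $N$. The *level* of an atom is the largest number of two-sided atoms on a path ending in it, the atom itself included. Let $R^j$ consist of the rules whose heads have level at most $j$. We construct inclusion-preserving maps $G_j$ that send each simplex of $\operatorname{Bary}^j\mathcal I$ with carrier $F$ to an outcome of $(R^j)_F$.

Let $G_0(F)$ be the closure of $F$ under $R^0$. Given $G_j$ and a chain $c=\{\sigma_0\subset\dots\subset\sigma_n\}$ of simplices of $\operatorname{Bary}^j\mathcal I$, form $G_{j+1}(c)$ in three steps.

1. Start from $G_j(\sigma_n)$.
2. Add each literal $\ell$ of a two-sided atom of level $j+1$ such that some $G_j(\sigma_i)$ backs $\ell$ but not ${\sim}\ell$.
3. Close under the rules for the other atoms of level $j+1$.

The rules considered in step 2 have antecedents of level at most $j$. The sets $G_j(\sigma_i)$ increase with $i$. So step 2 never adds complementary literals, and every literal it adds is backed by $G_j(\sigma_n)$. Taking $i=n$ gives condition (ii) of Lemma 4 for the two-sided atoms. Thus $G_{j+1}(c)$ is an outcome. Each of the three steps is monotone in $c$.

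For each vertex $v$ of $\operatorname{Bary}^N\mathcal I$, choose $h(v)\in G_N(\{v\})\cap O$. For a simplex $\sigma$ with carrier $F$ we then have $h(\sigma)\subseteq G_N(\sigma)\cap O\in\Gamma(F)$. Hence $h$ is simplicial and carried by $\Gamma$.

**(a)** A continuous map carried by $\Gamma$ has a simplicial approximation on some $\operatorname{Bary}^N\mathcal I$. This is again carried by $\Gamma$, since each $\Gamma(F)$ is a subcomplex. So (b) gives an acyclic solution.

Conversely, given a solution, take $f$ from Theorem 6. For $x\in|\mathcal I|$, the positive coordinates of $f(x,0)$ form a simplex of $\Gamma(\operatorname{sg}x)$. Normalising the positive part of $f(x,0)$ gives the required map.

**(c)** Suppose the map exists, and write $I=\{a_1,\dots,a_n\}$. A *selector* consists of the rules

$$a_j\Rightarrow c_j,\qquad a_i\Rightarrow\neg c_j\ \ (i>j),\qquad \neg c_1,\dots,\neg c_{j-1},c_j\Rightarrow a'_j .$$

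At most one of its rules for primed atoms is applicable, and if the rule for $a'_j$ is, then $a_j\in F$. If no $c_j$ is unresolved, one such rule is applicable. Indeed, let $i$ be the largest index with $a_i\in F$. Then $c_i$ is proved, and one of $c_j,\neg c_j$ is proved for each $j<i$, so we can take the first proved $c_j$.

Use $k+1$ selectors, with separate atoms $c_j$ and common atoms $a'_j$. If at most $k$ atoms are unresolved, the proved primed atoms describe a non-empty face $F'\subseteq F$ with at most $k+1$ vertices. By the proof of (a), the task restricted to the $k$-skeleton has an acyclic solution. Applied to the primed atoms, it gives a simplex of $\Gamma(F')\subseteq\Gamma(F)$.

Conversely, let $R$ be a $k$-solution, and let $H$ consist of $O$ and the other non-evidence atoms of $R$. Given $x$ in the $k$-skeleton and weights $\mu\in(0,\infty)^H$, put $y_a=x_a$ for $a\in I$. Along the dependency graph define

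$$b_\ell=\sum_{r\in R[\ell]}\ \prod_{q\in A(r)}\max(y_q,0),\qquad y_v=\mu_vb_v-b_{\neg v}\quad(v\in H).$$

Then $b_\ell>0$ exactly when $\operatorname{sg}y$ backs $\ell$. By Lemma 4, $\operatorname{sg}y$ is an outcome in the case $\operatorname{sg}x$.

Fix $U\subseteq H$ of size $k+1$. The pairs $(x,\mu)$ for which all atoms of $U$ are unresolved form a semialgebraic set. On this set, $y_v=0$ and $\mu_v=b_{\neg v}/b_v$ for $v\in U$. These weights are therefore determined by $x$ and the remaining weights, so the set has dimension at most $k+|H|-(k+1)<|H|$. Its projection to the space of weights has measure zero.

Choose $\mu$ outside these finitely many projections. Then, for every $x$, the outcome $\operatorname{sg}y$ has at most $k$ unresolved atoms. Normalising the positive part of the $O$-coordinates of $y$ gives the required map. ∎

The three topological conditions are known in another setting. Consider more than $\dim\mathcal I$ asynchronous processes that share a read/write memory. The condition in (a) characterises the tasks they can solve wait-free. The condition in (b) characterises those solvable in $N$ rounds of colourless immediate snapshot. For $k\le\dim\mathcal I$, the condition in (c) characterises those solvable when at most $k$ processes crash [11, Chapters 4 and 5]. Thus the choice of a superiority relation has the same power over these tasks as an asynchronous scheduler. In particular, it is undecidable whether a given task is solved by some rule base, even when $\mathcal I$ is a triangle, by the corresponding result for processes [8, 11].

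In Example 1, $\mathcal I$ is an edge. If exactly one share is required, $\mathcal O$ is discrete and the ends of the edge have different images. There is no solution by (a), and no acyclic $1$-solution by (c). If adjacent shares are allowed, $\mathcal O$ is a path with $n$ edges. By (b), conflict depth $N$ then suffices exactly when $2^N\ge n$.

## 6 Postulates analysis

A *goal* is a subset $\alpha$ of $\top=\mathcal C(O)$, that is, a Boolean condition on which verdict literals are proved. A goal is *positive* if it is upward closed in $\mathcal C(O)$. Expansion and revision by $p$ use the positive goal $\{K:p\in K\}$. Contraction uses $\{K:p\notin K\}$; for acyclic rules this is equivalent to asking for $-\partial p$. We measure change by the number of altered preferences, one of the criteria suggested in [9].

**Definition 15.** Let $D=(F,R,>)$ be a theory. The *cost* of $K\in\mathcal C(O)$ is the least size of the symmetric difference of $>$ and $>'$, over the superiority relations $>'$ under which the proved literals over $O$ are exactly those in $K$. The cost is infinite if there is no such relation. The *minimal revision operator* of $D$ sends each goal $\alpha$ to the set $*\alpha$ of its members of least finite cost.

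Thus $*\alpha=\emptyset$ means that the goal cannot be reached. Consider the following postulates.

- **(P1)** $*\alpha\subseteq\alpha$.
- **(P2)** $*\top$ has exactly one member.
- **(P3)** If $\alpha\subseteq\beta$ and $*\alpha\ne\emptyset$, then $*\beta\ne\emptyset$.
- **(P4)** If $(*\alpha)\cap\beta\ne\emptyset$, then $*(\alpha\cap\beta)=(*\alpha)\cap\beta$.
- **(P5)** If $\alpha$ and $\beta$ are positive, $*\alpha\neq\emptyset$, $*\beta\neq\emptyset$ and $*(\top\setminus(\alpha\cup\beta))=\emptyset$, then $*(\alpha\cap\beta)\neq\emptyset$.

The first four are familiar conditions for revision by a ranking when some inputs are unattainable [10, 14]. Postulate (P4) selects among the results of one revision. It differs from the supplementary postulates refuted in [9], which perform a second change of preferences.

Postulate (P5) is specific to preference revision. If each of two positive goals can be reached, and they cannot both be defeated, then they can be reached together. It does not follow from the others, as a ranking of just the two sets $\{p\}$ and $\{q\}$ shows.

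**Theorem 16.** *A map $*$ from goals to subsets of $\mathcal C(O)$ is the minimal revision operator of some theory, possibly with auxiliary atoms, if and only if it satisfies (P1)–(P5). The theory can be taken acyclic and without facts.*

*Proof.* Postulates (P1), (P3) and (P4) hold for any minimisation of cost. Postulate (P2) holds because exactly one verdict has cost zero. If (P5) failed, the verdicts of finite cost would split into two non-empty parts, each upward closed among these verdicts. This contradicts Corollary 11.

Conversely, assume the postulates. Put

$$\mathcal K_j=*\Bigl(\top\setminus\bigcup_{i<j}\mathcal K_i\Bigr),$$

stopping at the first empty set. By (P1) these layers are disjoint. If $\mathcal K_j$ is the first layer that meets $\alpha$, then (P4) gives $*\alpha=\mathcal K_j\cap\alpha$. If no layer meets $\alpha$, then (P3) gives $*\alpha=\emptyset$.

The union $\mathcal K$ of the layers is connected. Otherwise it splits into two non-empty parts with no comparabilities between them, and their upward closures violate (P5).

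List $\mathcal K$ without repetitions as $K_0,\dots,K_m$, where $\mathcal K_0=\{K_0\}$ by (P2). Let $n_i$ be the index of the layer of $K_i$, so that $1\le n_i\le m$ for $i\ge1$. By Corollary 11 there is an acyclic $R$ whose verdicts are exactly the members of $\mathcal K$. Choose outcomes $P_i$ with $P_i|_O=K_i$. We modify $R$ so that $K_0$ costs $0$ and each other $K_i$ costs $m+n_i$.

For each $i\ge1$, take a new atom $a_i$, one rule ${}\Rightarrow a_i$, and $m+n_i$ copies of ${}\Rightarrow\neg a_i$. For each $i\ge0$, let *group $i$* consist of $2m+1$ copies of every rule of $R$, with $a_i$ added to the antecedent if $i\ge1$. Let $R'$ consist of all these rules.

Give a rule of group $i$ rank $0$ if $i=0$ and rank $2$ otherwise, and add $1$ if its head is in $P_i$. Let $>$ compare the rules of the groups by rank, and leave the rules for $a_i$ and $\neg a_i$ unordered.

Since group $0$ has no additional antecedents, a literal of $R$ is backed in $R'$ exactly when it is backed in $R$. By Lemma 4, all verdicts of $R'$ belong to $\mathcal K$.

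Suppose that $>'$ differs from $>$ in at most $2m$ pairs. Proving $a_i$ requires $m+n_i>m$ new pairs of its own, so at most one $a_i$ is proved. Let $i$ be its index, or $0$ if there is none. We show by induction along the dependency graph that the outcome agrees with $P_i$ on the atoms of $R$.

For an uncontested atom this follows from Lemma 4. For a contested atom, the applicable rules lie in groups $0$ and $i$, and group $i$ contains at least $2m+1$ of them on each side. There are two possibilities.

- A literal $\ell$ of the atom belongs to $P_i$. Under $>$, each applicable rule for ${\sim}\ell$ is inferior to at least $2m+1$ applicable rules for $\ell$. At least one of these pairs survives in $>'$, so $\ell$ is proved.
- Neither literal belongs to $P_i$. Under $>$, no applicable rule of group $i$ for the atom is inferior to an applicable opposing rule. At least one rule on each side keeps this property in $>'$, so neither literal is proved.

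Hence $K_0$ has cost $0$, and for $i\ge1$ the cost of $K_i$ is at least $m+n_i$. This cost is attained by making ${}\Rightarrow a_i$ superior to all its opponents. The costs order $\mathcal K$ as the layers do, so the minimal revision operator of $(\emptyset,R',>)$ is $*$. ∎

## 7 Related Work

The closest work is that of Governatori et al. [9], from which we take the revision problem and its legal reading. Their analysis concerns the status of one literal in a given theory. Theorem 6 describes all jointly attainable verdicts across all cases, and Theorem 16 answers their question about postulates for one-step, cardinality-minimal revision. Billington et al. [3] revise defeasible theories by changing the rules. The simplification steps in Proposition 1 and Lemma 3 are of the kind used in Maher's linear-time algorithm [15].

Inoue and Sakama [13] abduce priorities that yield an intended conclusion. Zaninotto et al. [19] decide whether some preference relation makes a given labelling of an argumentation framework complete. Both start from a given system and a given target. Our question is closer to realisability, studied by Dunne et al. [6] for the extensions of argumentation frameworks. Yuste-Ginel [18] compares ASPIC⁺ under uncertain preferences with abstract frameworks under uncertain defeats, obtaining mainly separation results. To our knowledge, no exact characterisation of the verdicts attainable by varying rule priorities has been given before.

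The topological theory of asynchronous computation is due to Herlihy and Shavit [12] and others; see [11]. From it we take the notion of a task and the use of iterated subdivision. The parallel selectors in Theorem 14(c) follow the use of parallel agreement instances by Borowsky and Gafni [5]. What is new in Section 5 is that defeasible rules obey the same conditions, with the same bounds.

Continuity also limits digital circuits, as Marino showed for metastability [16]. Friedrichs, Függer and Lenzen [7] classify what circuits with ordinary registers can compute in its presence. An unresolved conflict resembles a metastable signal, but in our setting continuity has to be derived from a discrete proof theory that allows cycles.

## 8 Conclusions and further work

For propositional defeasible rules that do not conclude evidence literals, and with auxiliary atoms allowed, the ranges of preference revision are exactly the sign patterns of continuous functions with one parameter. Cyclic rules produce no further ranges. For a single theory, the only constraint on the attainable verdicts is connectedness. This is also the only condition that must be added to the usual ranking postulates to characterise one-step, cardinality-minimal revision.

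Several questions remain. Our constructions can be very large, and we have not studied the least number of rules that realises a given range. We have observed only proved literals, so in cyclic theories we do not distinguish refuted literals from undecided ones. Theorem 16 says nothing about iterated revision. Finally, it would be useful to know which other sceptical formalisms with priorities have contractible posets of outcomes, particularly those in which one preference affects many conflicts.

## References

1. Alchourrón, C.E., Gärdenfors, P., Makinson, D.: On the logic of theory change: partial meet contraction and revision functions. J. Symbolic Logic 50 (1985) 510–530
2. Antoniou, G., Billington, D., Governatori, G., Maher, M.J.: Representation results for defeasible logic. ACM Trans. Comput. Logic 2 (2001) 255–287
3. Billington, D., Antoniou, G., Governatori, G., Maher, M.J.: Revising nonmonotonic theories: the case of defeasible logic. In: KI-99, LNCS 1701, Springer (1999)
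4. Björner, A.: Topological methods. In: Handbook of Combinatorics, Elsevier (1995) 1819–1872
5. Borowsky, E., Gafni, E.: Generalized FLP impossibility result for t-resilient asynchronous computations. In: STOC (1993)
6. Dunne, P.E., Dvořák, W., Linsbichler, T., Woltran, S.: Characteristics of multiple viewpoints in abstract argumentation. Artificial Intelligence 228 (2015) 153–178
7. Friedrichs, S., Függer, M., Lenzen, C.: Metastability-containing circuits. arXiv:1606.06570 (2016)
8. Gafni, E., Koutsoupias, E.: Three-processor tasks are undecidable. SIAM J. Comput. 28 (1999) 970–983
9. Governatori, G., Olivieri, F., Scannapieco, S., Cristani, M.: Revision of defeasible logic preferences. arXiv:1206.5833 (2012)
10. Hansson, S.O., Fermé, E., Cantwell, J., Falappa, M.: Credibility limited revision. J. Symbolic Logic 66 (2001) 1581–1596
11. Herlihy, M., Kozlov, D., Rajsbaum, S.: Distributed Computing Through Combinatorial Topology. Morgan Kaufmann (2014)
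12. Herlihy, M., Shavit, N.: The topological structure of asynchronous computability. J. ACM 46 (1999) 858–923
13. Inoue, K., Sakama, C.: Abducing priorities to derive intended conclusions. In: IJCAI (1999)
14. Katsuno, H., Mendelzon, A.O.: Propositional knowledge base revision and minimal change. Artificial Intelligence 52 (1991) 263–294
15. Maher, M.J.: Propositional defeasible logic has linear complexity. Theory Pract. Log. Program. 1 (2001) 691–711
16. Marino, L.R.: General theory of metastable operation. IEEE Trans. Computers 30 (1981) 107–115
17. Quillen, D.: Homotopy properties of the poset of nontrivial p-subgroups of a group. Adv. Math. 28 (1978) 101–128
18. Yuste-Ginel, A.: Some results about the expressivity of preference-incomplete structured argumentation frameworks. arXiv:2606.23055 (2026)
19. Zaninotto, A., Yun, B., Oren, N., Vesic, S.: On the existence of an inverse solution for preference-based reductions in argumentation. arXiv:2604.22958 (2026)
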